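# Only Neglected Variables Cost Regret: Near-$\sqrt T$ Bounds for General Variable Selection in High Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection makes high-dimensional Bayesian optimization (BO) cheaper by maximizing the acquisition function over a few variables at a time. The regret bound of Song, Xue, Huang and Qian for general variable selection charges each relevant variable whenever it is left out, so it typically grows linearly with the horizon $T$. We give a fill-in strategy that removes most of this charge. It works with any adaptive selection rule and solves one low-dimensional acquisition problem per iteration. Under the assumption of Song et al., it attains their bound with the selection term halved. For smooth priors, including the squared exponential kernel and Matérn kernels with $\nu>2$, its regret is $O(\sqrt T\log T)$ plus a charge for *neglected* variables only. These are the variables recently left out for $t/\mathrm{polylog}(t)$ consecutive iterations. Thus polylogarithmically many selections of each relevant variable suffice. In particular, the selection rules of Dropout and MCTS-VS both attain regret $O(\sqrt T\log T)$ with this fill-in.

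## 1 Introduction

In each iteration, BO maximizes an acquisition function over the search space, which is hard when the dimension $D$ is large. Variable selection methods such as Dropout [11] and MCTS-VS [15] maximize only over a subset $\mathbb M_t$ of the variables and *fill in* the values of the others.

Song et al. [15, Theorem 4.2] analyzed this scheme for GP-UCB and an arbitrary selection rule. Their bound on the cumulative regret is
$$
R_T\le \sqrt{C_1T\beta_T^*\gamma_T}+2\alpha_{\max}+2\sum_{t=1}^T\sum_{i\notin \mathbb M_t}\alpha_i^*Lr, \tag{1}
$$
where $\alpha_i^*$ measures the importance of the $i$-th variable. The last term is linear in $T$ once a relevant variable is missed in a constant fraction of the iterations. This is the usual situation: in their experiments, MCTS-VS selects on average 35% to 43% of the relevant variables. Sublinear bounds are known for methods that search a growing number of random subspaces in each iteration [6, 17]. For a given number of subspaces, however, their exponents approach one as the dimension grows.

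In this paper, we show that the price of variable selection depends on how long a variable waits between selections. We introduce Certified Fill-in for Variable Selection (CF-VS), which can be combined with any selection rule. Under the assumption of [15], it satisfies Eq. (1) with the last term halved. For smooth priors, both main terms improve:

- The information gain $\gamma_T$ is replaced by $O(\log T)$.
- The unselected variables are replaced by the variables that have recently waited $t/\mathrm{polylog}(t)$ iterations.

The resulting rate $O(\sqrt T\log T)$ holds even if a single random variable is selected in each iteration. It equals the high-probability rate that Iwazaki [7] proved for GP-UCB over all variables with the squared exponential (SE) kernel. We also prove that the tree search of MCTS-VS has bounded waiting times. This gives a guarantee specific to its selection rule, a direction left open in [15].

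## 2 Background

### 2.1 Bayesian Optimization

We maximize $f$ over $\mathcal X=[0,r]^D$, where every fill-in is feasible. The function $f$ is drawn from a centered Gaussian process (GP) with a known kernel $k$ satisfying $k(x,x)\le1$. Sampling $x^t$ returns $y^t=f(x^t)+\epsilon^t$, with independent noise $\epsilon^t\sim\mathcal N(0,\eta^2)$ and $\eta>0$. We write $f^*=\max f$ and $R_T=\sum_{t\le T}(f^*-f(x^t))$.

Let $\mu_{t-1}$ and $\sigma^2_{t-1}$ be the posterior mean and variance before iteration $t$. The GP-UCB acquisition function [16] is $U_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. The maximum information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\eta^{-2}K)$ over the kernel matrices $K$ of $T$ points. We set $C_1=8/\log(1+\eta^{-2})$.

### 2.2 Regret Bounds in High Dimensions

**Variable Selection.** Li et al. [11] introduced Dropout, whose fill-in is random, copied from the best point, or a mixture of the two. Their bound has a linear term, as do the bound of Shen and Kingsford [14] and Eq. (1). Chen et al. [4] first identify the relevant variables and then optimize all of them together.

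**Random Subspaces.** Tran-The et al. [17] search about $t^{j}$ random $d$-dimensional subspaces in iteration $t$ and pay an additional regret of order $T^{1-j/(D-d)}$. The effective dimension replaces $D-d$ when there is one. For adaptive selection, the best bound we know is that of Hoang et al. [6]. They search about $t^{1/n}$ subspaces and add $O(T^{1-1/(n(D-1))})$ to the GP-UCB term. Kim et al. [8] obtain sublinear regret with random grids. Other analyses of line searches [10] and local BO [18] concern simple regret or local optima.

**Optimizing All Variables.** Scarlett [13] and Iwazaki [7] obtained regret $\tilde O(\sqrt T)$ from the quadratic behavior of $f$ near its maximizer, and we reuse this localization idea. For the SE kernel, Zheng [19] obtains expected regret $O(\sqrt T\log\log T)$ with a randomized exploration coefficient. The expected regret of every algorithm is $\Omega(\sqrt T)$ for that kernel [13, 19]. All these upper bounds require a search over all variables.

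## 3 CF-VS Method

A *selection rule* chooses $\mathbb M_t\subseteq[D]$ from the past data and its own randomness. We place no other restriction on it. For $z\in\mathcal X$ and $\mathbb M\subseteq[D]$, the subspace that fills in the unselected variables from $z$ is
$$
\mathcal X(z,\mathbb M)=\{x\in\mathcal X: x_i=z_i\text{ for all }i\notin\mathbb M\}.
$$

CF-VS fills in from an *incumbent* $z^t$, whose value is certified by a lower confidence bound $\ell_t$. To escape local optima, it also keeps a *pool* $\Xi_t=\{\xi^1,\dots,\xi^{m_t}\}$ of independent uniform points of $\mathcal X$. The sizes $1\le m_t\le t$ are deterministic, nondecreasing and unbounded, and they change only when $t$ is a power of two. For example, $m_t=1+\lfloor\log_2t\rfloor$ is allowed.

**Algorithm 1: CF-VS**

Start with any $z^0\in\mathcal X$, with $\ell_0=u_0=-\infty$, and with a counter $n=0$. For $t=1,2,\dots$:

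1. Receive $\mathbb M_t$, and set $(z^t,\ell_t)=(z^{t-1},\ell_{t-1})$.
2. Let $v^t$ maximize $U_t$ over $\mathcal X(z^{t-1},\mathbb M_t)\cup\Xi_t$.
3. If $n=0$ or $U_t(v^t)>u_{t-1}$, then:
   - (a) Set $x^t=v^t$, $u_t=U_t(v^t)$, $w_t=2\beta_t^{1/2}\sigma_{t-1}(v^t)$ and $n=\lfloor\sigma_{t-1}^{-2}(v^t)\rfloor$.
   - (b) If $u_t-2w_t>\ell_{t-1}$, set $(z^t,\ell_t)=(v^t,u_t-w_t)$.
4. Otherwise, set $(x^t,u_t,w_t)=(x^{t-1},u_{t-1},w_{t-1})$.
5. Sample $x^t$, update the GP, and decrease $n$ by one.

### 3.1 Details of CF-VS

Ties are broken measurably, and $n=\infty$ if the variance in Step 3(a) is zero. A point adopted in Step 3(a) is sampled repeatedly, until its counter expires or a candidate beats its recorded upper bound. Repeating a point in inverse proportion to its variance is due to Calandriello et al. [3]; see also [1]. They use it to save computation. Here it ensures that an uncertain point found in a rarely selected subspace is examined even after the rule has moved to other variables.

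The setting differs from [15] in two ways. First, Song et al. charge each iteration with the worst possible fill-in, whereas we specify the fill-in and allow repeated samples and pool points. Second, they fit the GP to the selected coordinates and analyze that model as the posterior of $f$. We restrict the exact posterior to the subspace, as in [6, 17].

## 4 Theoretical Analysis

**Regret Analysis.** We start from the assumption of [15].

**Assumption 4.1.** The paths of $f$ are continuously differentiable. There are $a\ge1$, $b>0$ and $\alpha^*_1,\dots,\alpha^*_D\ge0$ such that, for all $i$ and all $L>0$,
$$
P\big(\sup\nolimits_{x\in\mathcal X}|\partial_if(x)|\le\alpha_i^*L\big)\ge1-ae^{-(L/b)^2}.
$$

Multiplying $b$ by a constant and dividing every $\alpha^*_i$ by it preserves the assumption, so we normalize $br\ge1$. Write $\alpha_{\max}=\max_i\alpha_i^*$ and $\alpha(\mathbb A)=\sum_{i\in\mathbb A}\alpha_i^*$. The *valid* variables are $\mathbb S=\{i:\alpha_i^*>0\}$, and $f$ almost surely depends on no others. Let $s=|\mathbb S|\ge1$. We do not assume sparsity, so $s=D$ is allowed.

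The second part of our theorem also needs smoothness.

**Assumption 4.2.** As a function of its valid variables, $f$ extends to a GP with $C^2$ paths on a neighborhood of $[0,r]^s$. There are $H>0$ and $\theta\in(0,1]$ such that, for all distinct $x,x'\in[0,r]^s$ and all $i,j\in\mathbb S$:

- $\mathbb E(\partial_{ij}f(x)-\partial_{ij}f(x'))^2\le H\|x-x'\|^{2\theta}$;
- $(f(x),\nabla f(x))$ has a nonsingular covariance matrix;
- $\mathrm{Var}(f(x)-f(x'))>0$.

Both assumptions hold for a stationary kernel on the valid variables whose spectral density is positive and has a finite moment of order $4+2\theta$. This covers the SE kernel, with $\theta=1$, and the Matérn kernels with $\nu>2$, with $\theta<\nu-2$. The lengthscales are arbitrary.

We use the parameters of [15]. Fix $\delta\in(0,1)$ and numbers $\pi_t>0$ with $\sum_t\pi_t^{-1}=1$. With $d_t=\max\{1,|\mathbb M_t|\}$, let
$$
L=b\sqrt{\log(4Da/\delta)},\qquad \beta_t=2\log(4\pi_t/\delta)+2d_t\log(d_tt^2rL),\qquad\beta_T^*=\max_{t\le T}\beta_t .
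$$
Under Assumption 4.2, also let
$$
p=2+\frac s4+\frac1\theta,\qquad W_t=\Big\lceil\frac{t}{(\beta_t^*)^p}\Big\rceil .
$$
A variable is *neglected at iteration $t$* if $(t/2,t]$ contains $W_t$ consecutive iterations none of which selects it. Let $\mathbb B_t$ be the set of these variables. The algorithm does not use $p$, $W_t$ or $\mathbb B_t$.

Part (i) of the following theorem shows that CF-VS loses nothing against Eq. (1). Part (ii) is the main result. The proof is in Appendix A.1.

**Theorem 4.3.** *Run CF-VS with any selection rule.*

*(i) Under Assumption 4.1, let $\rho_t=(\log(4\pi_t/\delta)/m_t)^{1/s}$. With probability at least $1-\delta$, for all $T$,*
$$
R_T\le\sqrt{C_1T\beta_T^*\gamma_T}+2\alpha_{\max}+Lr\sum_{t=1}^T\min\big\{\alpha([D]\setminus\mathbb M_t),\ \rho_t\,\alpha([D])\big\}. \tag{2}
$$

*(ii) Under Assumptions 4.1 and 4.2, with probability at least $1-2\delta$, for all $T$,*
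$$
R_T\le C\sqrt{T\beta_T^*\log(2T)}+C(\beta_T^*)^{p+1}+2Lr\sum_{t=1}^T\min\big\{\alpha([D]\setminus\mathbb M_t),\ \alpha(\mathbb B_t)\big\}. \tag{3}
$$
*The constant $C$ depends only on $\delta,\eta,r,\alpha_{\max},\theta$, the pool sizes, and the law of $f$ as a function of its valid variables. In particular, it does not depend on $T$, the selection rule, or the number of invalid variables.*

With $m_t=2^{\lfloor\log_2t\rfloor}$ and $\pi_t=\pi^2t^2/6$, the last term of Eq. (2) is $\tilde O(T^{1-1/s})$. This comes from the covering argument of [6, 17]. Eq. (3) has a different source, since it holds however slowly the pool grows.

The next corollary, proved in Appendix A.2, applies Eq. (3) to concrete rules.

**Corollary 4.4.** *Suppose Assumptions 4.1 and 4.2 hold, and let $\pi_t=\pi^2t^2/6$. With probability at least $1-3\delta$, CF-VS has regret $R_T=O(\sqrt T\log T)$ under each of the following rules:*

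*(a) the rule of Dropout, which selects $d$ variables uniformly at random, for any $d\ge1$;*

*(b) the rule of MCTS-VS [15, Algorithm 1], for any hyper-parameters with $C_p>0$;*

*(c) any rule that selects every valid variable during $[t,\,t+t/\log^{p+1}t]$ for all large $t$.*

For Dropout, Eq. (1) and [11] give the selection term $2TL(D-d)$ when $r=1$ and $\alpha_i^*\le1$. The corresponding term of Eq. (3) is at most
$$
2Lr\,\alpha([D])\,(\beta_T^*)^p\,\Big\lceil\frac Dd\log\frac{s\pi_T}{\delta}\Big\rceil, \tag{4}
$$
which is polylogarithmic in $T$. A rule of type (c) needs only $O(\log^{p+2}T)$ selections of each valid variable. In contrast, Eq. (1) gives $\tilde O(\sqrt T)$ only if every valid variable is selected in all but $\tilde O(\sqrt T)$ iterations.

**Computational Complexity Analysis.** Consider a fixed SE or Matérn kernel. Updating the Cholesky factor of the GP costs $O(t^2+tD)$. Updating the posterior at a pool point costs $O(t+D)$, and inserting a new pool point costs $O(t^2+tD)$. The model and the pool therefore take amortized time $O(t^2+tD)$ per iteration.

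The contributions of the unselected variables to all distances are computed once per iteration, in time $O(tD)$. Each quasi-Newton step in the subspace then costs $O(t^2+td_t+d_t^2)$, as in [15]. As there, the regret analysis assumes that this $d_t$-dimensional problem is solved exactly.

**Insight.** Eq. (1) favors rules that select as many important variables as possible in every iteration. Eq. (3) asks only that no important variable wait too long. Subject to this condition, the choice of variables does not affect the rate of the bound.

## 5 Conclusion

We have shown that, with a certified fill-in, general variable selection pays only for neglected variables. For smooth priors, one low-dimensional search per iteration gives regret $O(\sqrt T\log T)$ under the selection rules of both Dropout and MCTS-VS.

The result has limitations. The kernel is assumed known. The constant $C$ is not explicit, and our proof allows it to grow at least exponentially with $s$. The bound holds with high probability, whereas the $\Omega(\sqrt T)$ lower bound is in expectation, and we have not optimized the logarithmic factor. Finally, the guarantee concerns CF-VS and does not cover the best-$k$ fill-in implemented in [15].

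## A Details of Theoretical Analysis

### A.1 Detailed Proof of Theorem 4.3

Write
$$
F_{\mathbb M}(z)=\max_{x\in\mathcal X(z,\mathbb M)}f(x),\qquad r_t=f^*-f(x^t),\qquad g_t=f^*-\ell_t .
$$
The gap $g_t$ is nonincreasing. Since $rL\ge1$ and $\pi_t\ge1$, we have $\beta_t\ge4\log(2t)$.

A *run* starts at an execution of Step 3(a) and lasts until just before the next one. The quantities $x^t,u_t,w_t,z^t,\ell_t$ are constant along a run. Let $\hat\sigma_t$ be the standard deviation used in Step 3(a) at the start of the run containing $t$. Then $\hat\sigma_t\le w_t\le2(\beta_t^*)^{1/2}\hat\sigma_t$.

A run is *complete* if its counter reaches zero. Every run of length $N$ has $N\hat\sigma_t^2\le1$. A complete run has $N\hat\sigma_t^2>1/2$, because $\lfloor y\rfloor>y/2$ for $y\ge1$.

Lemma A.1 collects the consequences of the confidence bounds. Its discretization follows [15, 16].

**Lemma A.1.** *Under Assumption 4.1, there is an event $\mathcal E_1$ of probability at least $1-\delta$ on which $\sup|\partial_if|\le\alpha_i^*L$ for all $i$, and the following hold for all $t\ge1$, $z\in\mathcal X$ and $\mathbb M\subseteq[D]$:*
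$$
F_{\mathbb M}(z)\ge f^*-Lr\,\alpha([D]\setminus\mathbb M),\qquad \max_{\Xi_t}f\ge f^*-Lr\rho_t\,\alpha([D]), \tag{5}
$$
$$
F_{\mathbb M_t}(z^{t-1})\le u_t+\alpha_{\max}/t^2,\qquad\max_{\Xi_t}f\le u_t, \tag{6}
$$
$$
f(z^t)\ge\ell_t,\qquad\ell_t\le u_t\le\ell_t+2w_t, \tag{7}
$$
$$
r_t\le f^*-u_t+w_t\le g_t+w_t. \tag{8}
$$

*Proof.* The derivative bounds fail with probability at most $Dae^{-(L/b)^2}=\delta/4$. When they hold, copying the coordinates in $\mathbb M$ from a maximizer of $f$ gives the first part of Eq. (5).

If $\rho_t\ge1$, the second part is immediate. Otherwise, condition on $f$. A uniform point is within $\rho_tr$ of a given maximizer in every valid coordinate with probability at least $\rho_t^s$. The pool contains no such point with probability at most $e^{-m_t\rho_t^s}=\delta/(4\pi_t)$. These probabilities sum to at most $\delta/4$.

Let $\tau_t=d_tt^2rL\ge t^2$. Divide each selected coordinate into $\lfloor\tau_t\rfloor$ equal intervals. Their midpoints form a grid in $\mathcal X(z^{t-1},\mathbb M_t)$ with at most $\tau_t^{d_t}$ points. Every point of the subspace is within $r/\tau_t$ of a grid point in each coordinate. Rounding to the grid therefore changes $f$ by at most $\alpha_{\max}Ld_tr/\tau_t=\alpha_{\max}/t^2$.

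Condition on the pool, the randomness of the rule and the past observations. Then the grid, $z^{t-1}$, $v^t$ and $\beta_t$ are fixed, and $f$ follows its GP posterior. We require

- $f\le U_t$ on the grid, on $\Xi_t$ and at $z^{t-1}$;
- $f(v^t)\ge\mu_{t-1}(v^t)-\beta_t^{1/2}\sigma_{t-1}(v^t)$.

These are at most $4\tau_t^{d_t}$ inequalities. Each fails with probability at most $\frac12e^{-\beta_t/2}=\delta/(8\pi_t\tau_t^{d_t})$. The total failure probability over all $t$ is at most $\delta/2$. Let $\mathcal E_1$ be the event that none of the failures above occurs.

Steps 3 and 4 both ensure $u_t\ge U_t(v^t)$, which gives Eq. (6). It suffices to check Eqs. (7) and (8) at the start of a run. There $f(x^t)\ge u_t-w_t$, so $f(z^t)\ge\ell_t$ by induction. Moreover,
$$
u_t\ge U_t(z^{t-1})\ge f(z^{t-1})\ge\ell_{t-1}.
$$
If Step 3(b) replaces the incumbent, then $\ell_t=u_t-w_t$. Otherwise $\ell_t=\ell_{t-1}\ge u_t-2w_t$. This proves Eq. (7), and Eq. (8) follows. ∎

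Next we show that repeating samples does not change the constant $C_1$.

**Lemma A.2.** *Take any collection of runs, and let $\mathcal T$ be the set of their iterations up to time $T$. Let $K_{\mathcal T}$ be the kernel matrix of $(x^t)_{t\in\mathcal T}$. Then*
$$
\sum_{t\in\mathcal T}\hat\sigma_t^2\le\frac{C_1}8\log\det(I+\eta^{-2}K_{\mathcal T}).
$$

*Proof.* Suppose the $j$-th run of the collection has $N_j$ iterations in $\mathcal T$ and recorded variance $V_j$. Let $V_j'$ be the GP variance at its point given only the samples of the earlier runs of the collection. Removing samples cannot decrease a variance, so $V'_j\ge V_j$. Successive Schur complements give
$$
\log\det(I+\eta^{-2}K_{\mathcal T})=\sum_j\log(1+\eta^{-2}N_jV_j')\ge\sum_j\log(1+\eta^{-2}N_jV_j).
$$
Since $N_jV_j\le1$, concavity shows that each summand is at least $N_jV_j\log(1+\eta^{-2})$. ∎

These two lemmas suffice for part (i). From now on we also use Assumption 4.2. Lemma A.3 says that near the optimum, some single variable achieves a fixed fraction of the gain available from any set of variables. It combines the standard nondegeneracy of Gaussian fields [2] with an error bound in the spirit of [12]. We include a proof because the maximizer may lie on the boundary.

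**Lemma A.3.** *View $f$ as a function on $[0,r]^s$. Almost surely it has a unique maximizer $x^*$, and there are $\lambda>0$, $\varepsilon\in(0,1]$ and $\kappa\ge1$ such that*
$$
f^*-f(x)\ge\lambda\|x-x^*\|^2\quad\text{for all }x, \tag{9}
$$
$$
F_{\mathbb A}(x)-f(x)\le\kappa\max_{i\in\mathbb A}\big(F_{\{i\}}(x)-f(x)\big)\quad\text{if }f(x)\ge f^*-\varepsilon\text{ and }\emptyset\ne\mathbb A\subseteq\mathbb S. \tag{10}
$$

*Proof.* A continuous GP on a compact metric space whose increments between distinct points have positive variance has an almost surely unique maximizer [9, Lemma 2.6].

*Nondegeneracy.* Fix a relatively open face of the cube with free coordinates $J$, a point $x_0$ of this face, and a nonempty set $J'$ with $J\subseteq J'\subseteq\mathbb S$. The vector $\zeta=\nabla_{J'}f(x_0)$ has a density. Gaussian regression gives $f=\tilde f+\zeta^{\mathsf T}h$, where $\tilde f$ is independent of $\zeta$ and $h$ is deterministic and $C^2$.

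The matrix $Q(x)=(\partial_ih_j(x))_{i,j\in J'}$ equals $I$ at $x_0$, so it is invertible on a neighborhood $O$ of $x_0$ in the face. On $O$,
$$
\nabla_{J'}f(x)=Q(x)(\zeta-\Psi(x)),\qquad\Psi=-Q^{-1}\nabla_{J'}\tilde f,
$$
where $\Psi$ is $C^1$ and independent of $\zeta$. There are two cases.

- If $J'\ne J$, then $\Psi(O)$ is a null set in $\mathbb R^{J'}$. Almost surely, $\nabla_{J'}f$ has no zero in $O$.
- If $J'=J$, Sard's theorem shows that $\zeta$ is almost surely a regular value of $\Psi$. At every zero of $\nabla_Jf$ in $O$, the Hessian $\nabla^2_{JJ}f=-Q\Psi'$ is then nonsingular.

Countably many such neighborhoods cover all faces.

Now let $J$ be the set of coordinates in which $x^*$ is interior. Then $\nabla_Jf(x^*)=0$. By the above, $\nabla_{JJ}^2f(x^*)$ is negative definite and $\partial_if(x^*)\ne0$ for $i\notin J$. Hence there are a box $\mathcal N$, which is a neighborhood of $x^*$ in the cube, and constants $0<\lambda_0\le\Lambda$ such that on $\mathcal N$
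$$
-\Lambda I\preceq\nabla_{JJ}^2f\preceq-\lambda_0I,\qquad\lambda_0\le|\partial_if|\le\Lambda\quad(i\notin J).
$$
For $i\notin J$, the function increases on $\mathcal N$ as $x_i$ moves toward the endpoint $x_i^*$.

*Proof of Eq. (9).* For $x\in\mathcal N$, first move the coordinates outside $J$ to their optimal values, and then those in $J$. This gives
$$
f^*-f(x)\ge\lambda_0\sum_{i\notin J}|x_i-x_i^*|+\frac{\lambda_0}2\|x_J-x_J^*\|^2 .
$$
So Eq. (9) holds on $\mathcal N$. Outside $\mathcal N$, the gap $f^*-f$ is bounded away from zero, and we can decrease $\lambda$.

*Proof of Eq. (10).* Choose $\varepsilon$ so small that every $x$ with $f(x)\ge f^*-\varepsilon$ lies in $\mathcal N$, together with the points $x+\Lambda^{-1}\partial_if(x)e_i$ for $i\in J$. For such $x$, the gain $\Delta_i=F_{\{i\}}(x)-f(x)$ satisfies
$$
\Delta_i\ge\frac{(\partial_if(x))^2}{2\Lambda}\quad(i\in J),\qquad\Delta_i\ge\lambda_0|x_i-x_i^*|\quad(i\notin J).
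$$
A point $x'$ attaining $F_{\mathbb A}(x)$ also lies in $\mathcal N$. Move from $x$ to $x'$, first in the coordinates of $J$ and then in the others. Strong concavity bounds the gain of the first move. In the second move, coordinate $i$ yields a gain only by approaching $x_i^*$. Therefore
$$
f(x')-f(x)\le\sum_{i\in\mathbb A\cap J}\frac{(\partial_if(x))^2}{2\lambda_0}+\Lambda\sum_{i\in\mathbb A\setminus J}|x_i-x_i^*|\le\frac\Lambda{\lambda_0}\sum_{i\in\mathbb A}\Delta_i .
$$
Take $\kappa=s\Lambda/\lambda_0$. ∎

We now make the constants deterministic. Eqs. (9) and (10) remain true when $\lambda$ and $\varepsilon$ decrease and $\kappa$ increases. We can thus fix $\lambda,\varepsilon,\kappa$ so that, with probability at least $1-\delta/2$, both equations hold and $\max f-\min f\le\kappa$.

Almost surely, some $\xi^j$ has $f(\xi^j)\ge f^*-\varepsilon/2$. We can thus fix $t_0$ so that $\Xi_{t_0}$ contains such a point with probability at least $1-\delta/2$. Let $\mathcal E_2$ be the intersection of these two events. It does not depend on the selection rule.

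Lemmas A.4–A.7 are deterministic statements on $\mathcal E_1\cap\mathcal E_2$. The symbol $C$ denotes constants with the dependence stated in Theorem 4.3, and it may change from line to line.

Lemma A.4 handles an arbitrary order of selection, with a constant that does not depend on the number of steps. Similar uniformity is known for unrestricted products of projections [5].

**Lemma A.4.** *Let $\ell\ge f^*-\varepsilon$, $\Theta\ge0$ and $j_0<j_1$. Suppose that, for every $j\in(j_0,j_1]$,*
$$
z^j\in\mathcal X(z^{j-1},\mathbb M_j),\qquad f(z^{j-1})\ge\ell,\qquad F_{\mathbb M_j}(z^{j-1})\le\ell+\Theta .
$$
*Then $F_{\mathbb A}(z^{j_0})\le\ell+\kappa^s\Theta$, where $\mathbb A=\bigcup_{j_0<j\le j_1}\mathbb M_j$.*

*Proof.* Let $\mathbb A_j$ be the set of valid variables selected during $(j_0,j]$. We prove by induction that
$$
F_{\mathbb A_j}(z^{j_0})\le\ell+\kappa^{|\mathbb A_j|}\Theta .
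$$
For $j=j_0$, this reads $f(z^{j_0})\le\ell+\Theta$, which follows from the hypothesis at $j_0+1$. If $\mathbb A_j=\mathbb A_{j-1}$, there is nothing to prove.

Otherwise, let $x=z^{j-1}$ and $B=\kappa^{|\mathbb A_{j-1}|}\Theta$. Among the valid coordinates, $x$ differs from $z^{j_0}$ only in $\mathbb A_{j-1}$. So the two points have the same value of $F_{\mathbb A_{j-1}}$ and the same value of $F_{\mathbb A_j}$.

Every $i\in\mathbb A_j$ belongs to $\mathbb A_{j-1}$ or to $\mathbb M_j$. In both cases $F_{\{i\}}(x)\le\ell+B$. By Eq. (10) and $f(x)\ge\ell$,
$$
F_{\mathbb A_j}(x)\le f(x)+\kappa(\ell+B-f(x))\le\ell+\kappa B\le\ell+\kappa^{|\mathbb A_j|}\Theta .
$$
This completes the induction. ∎

Set $c=1/(12\kappa^s)$. Call iteration $t$ *wide* if $w_t>cg_t$, and *narrow* otherwise. All iterations of a run have the same type. Define
$$
\Phi_T=\sqrt{T\beta_T^*\log(2T)}+(\beta_T^*)^p .
$$

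We also need a lower bound on the widths. In a feature space of $k$, the posterior precision operator before iteration $t$ has norm at most $1+(t-1)/\eta^2$. Hence $\sigma_{t-1}^2(x)\ge k(x,x)/(1+(t-1)/\eta^2)$. Since $k(x,x)$ is continuous and positive,
$$
w_t\ge\hat\sigma_t\ge1/(C\sqrt t). \tag{11}
$$

Lemma A.5 controls the wide iterations for every selection rule.

**Lemma A.5.** *For every $T$, the sum of $w_t$ over the wide iterations $t\le T$ is at most $C\Phi_T$. At most $C(\beta_T^*)^{p-1}$ wide runs are completed by iteration $T$.*

*Proof.* Write $\beta=\beta_T^*$. For $\varsigma\in\{1,\frac12,\frac14,\dots\}$, let $N(\varsigma)$ be the number of wide iterations $t\le T$ with $\hat\sigma_t\in(\varsigma/2,\varsigma]$. By Eq. (8), these iterations have
$$
r_t\le(1+1/c)w_t\le C\beta^{1/2}\varsigma .
$$
By Eq. (9), the valid coordinates of their points lie in a box with sides at most $C\beta^{1/4}\varsigma^{1/2}$.

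Partition this box into boxes of diameter at most $c'\varsigma^{1/(2+\theta)}$, where $c'$ is a small constant. The number of boxes needed is at most
$$
C(1+\beta^{s/4}\varsigma^{\vartheta}),\qquad\vartheta=\frac s2-\frac s{2+\theta}=\frac{s\theta}{2(2+\theta)}>0 .
$$

Consider any fixed box of this diameter. Under the prior, write $f=P+E$, where $P$ is the second-order Taylor polynomial at a point $x_0$ of the box. The integral form of the remainder and Assumption 4.2 give $\mathrm{Var}\,E(x)\le C\|x-x_0\|^{4+2\theta}$. Choose $c'$ so that this is at most $\omega\varsigma^2$ on the box, where $\omega=\min\{1,\eta^2/(2C_1)\}$.

For any $N\le T$ points of the box, the covariance matrices of $f$, $P$ and $E$ satisfy $K\preceq2K_P+2K_E$. The matrix $K_P$ has rank at most $q=\binom{s+2}2$ and trace at most $4N$. The matrix $K_E$ has trace at most $\omega N\varsigma^2$. Therefore
$$
\log\det(I+\eta^{-2}K)\le\log\det(I+2\eta^{-2}K_P)+2\eta^{-2}\operatorname{tr}K_E\le q\log(1+8T/\eta^2)+N\varsigma^2/C_1 .
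$$

This inequality concerns only the kernel and holds for every such box, so it applies to our random boxes and points. Apply Lemma A.2 to the $N$ iterations counted by $N(\varsigma)$ that fall in one box. We get
$$
\frac{N\varsigma^2}4\le\frac{C_1q}8\log(1+8T/\eta^2)+\frac{N\varsigma^2}8 .
$$
Thus $N\varsigma^2\le C\log(2T)$. Summing over the boxes gives
$$
N(\varsigma)\,\varsigma^2\le C(1+\beta^{s/4}\varsigma^\vartheta)\log(2T). \tag{12}
$$

Each complete wide run contributes more than $1/2$ to the left side of Eq. (12) for its value of $\varsigma$. By Eq. (11), at most $C\log(2T)$ values of $\varsigma$ occur. Since $\log(2T)\le\beta$, the number of complete wide runs is at most $C\beta^{s/4+2}\le C\beta^{p-1}$.

The sum of the wide widths is at most $2\beta^{1/2}\sum_\varsigma\varsigma N(\varsigma)$. We split the last sum into three ranges.

- The terms with $\varsigma\le\sqrt{\log(2T)/T}$ contribute at most $\sqrt{T\log(2T)}$.
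- By Eq. (12), the terms with $\varsigma>\beta^{-1/2-1/\theta}$ contribute at most $C\beta^{s/4+1/2+1/\theta}\log(2T)\le C\beta^{p-1/2}$.
- The remaining terms have $\beta^{s/4}\varsigma^\vartheta\le1$, because $\vartheta(1/2+1/\theta)=s/4$. By Eq. (12), they contribute at most $C\sqrt{T\log(2T)}$.

Multiplying by $2\beta^{1/2}$ gives $C\Phi_T$. ∎

Call $j$ a *jump* if Step 3(b) replaces the incumbent by a pool point in iteration $j$. In every other iteration, $z^j\in\mathcal X(z^{j-1},\mathbb M_j)$, as Lemma A.4 requires. The margin in Step 3(b) makes jumps rare.

**Lemma A.6.** *If $t/2<t'\le t$ and $g_{t'}\le1$, then $(t',t]$ contains at most $C\log(2t)$ jumps.*

*Proof.* The interval splits into at most two parts on which the pool is constant. On one part, let $\bar f$ be the largest value of $f$ on the pool. At a jump $j$, Eqs. (6) and (7) and Step 3(b) give
$$
0\le\bar f-\ell_j\le u_j-\ell_j=w_j<\ell_j-\ell_{j-1}.
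$$
So each jump at least halves the nonincreasing quantity $\bar f-\ell_j$. This quantity starts at a value of at most $g_{t'}\le1$. Just before a jump $j$, it exceeds $w_j\ge1/(C\sqrt t)$ by Eq. (11). The bound follows. ∎

We can now bound the gap of the incumbent in terms of the neglected variables.

**Lemma A.7.** *There is a constant $t_1$ such that, for all $t\ge t_1$,*
$$
g_t\le\tfrac32Lr\,\alpha(\mathbb B_t)+C\Phi_t/t .
$$

*Proof.* Write $\beta=\beta_t^*$, and take $t_1\ge\max\{2t_0,4\alpha_{\max}/c\}$.

Suppose first that at least $t/4$ iterations of $(t/2,t]$ are wide. Each has width greater than $cg_t$, so Lemma A.5 gives $g_t\le C\Phi_t/t$.

Otherwise, at least $t/4$ iterations of $(t/2,t]$ are narrow. For each such iteration $j$, Eqs. (6) and (7) and the choice of $t_0$ give
$$
g_j\le f^*-u_j+2w_j\le\varepsilon/2+g_j/6 .
$$
Hence $g_j\le\varepsilon\le1$. If $t\le\beta^p$, then $g_t\le1\le\Phi_t/t$ and we are done. So assume $t>\beta^p$, which implies $W_t\le2t/\beta^p$. Since $\Phi_t\ge1$, it suffices to derive a contradiction from
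$$
g_t>\max\big\{\tfrac32Lr\,\alpha(\mathbb B_t),\ 1/t\big\}. \tag{13}
$$

Mark every $W_t$-th narrow iteration of $(t/2,t]$, starting with the first. Consecutive marks delimit at least $t/(4W_t)-1\ge\beta^p/8-1$ disjoint intervals $(j_0,j_1]$. Each has at least $W_t$ iterations, so it selects every variable outside $\mathbb B_t$.

Call an interval *clean* if it contains no jump and no final iteration of a complete wide run. By Lemmas A.5 and A.6, all but $C\beta^{p-1}$ of the intervals are clean. We show that each clean interval contracts the gap.

Let $(j_0,j_1]$ be clean, and let $j\in(j_0,j_1]$. Let $j'\ge j$ be the first iteration that ends a complete run or equals $j_1$. Then $j'$ is narrow. The recorded upper bound can decrease only after a counter expires, so $u_j\le u_{j'}$. By Eq. (7),
$$
u_j\le\ell_{j'}+2w_{j'}\le\ell_{j_1}+2cg_{j_0}.
$$
By Eq. (13) and the choice of $t_1$, we also have $\alpha_{\max}/j^2\le4\alpha_{\max}/t^2\le c/t\le cg_{j_0}$. Eq. (6) therefore gives
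$$
F_{\mathbb M_j}(z^{j-1})\le\ell_{j_0}+\Theta,\qquad\Theta=g_{j_0}-g_{j_1}+3cg_{j_0}.
$$

The interval has no jump, and $f(z^{j-1})\ge\ell_{j_0}\ge f^*-\varepsilon$. So Lemma A.4 applies with $\ell=\ell_{j_0}$. Combining it with Eq. (5) gives
$$
f^*-Lr\,\alpha(\mathbb B_t)\le\ell_{j_0}+\kappa^s\Theta .
$$
By Eq. (13), $Lr\,\alpha(\mathbb B_t)\le\frac23g_{j_0}$. Since $3c\kappa^s=1/4$, we obtain
$$
\tfrac13g_{j_0}\le\kappa^s(g_{j_0}-g_{j_1})+\tfrac14g_{j_0},
$$
that is, $g_{j_1}\le(1-c)g_{j_0}$.

The gap is at most one at the first mark, and it never increases. Hence
$$
g_t\le(1-c)^{\beta^p/8-1-C\beta^{p-1}}.
$$
Recall that $p\ge3$ and $\beta\ge4\log(2t)$. If the constant $t_1$ is large enough, the right side is at most $e^{-\beta}<1/t$ for all $t\ge t_1$. This contradicts Eq. (13). ∎

**Proof of Theorem 4.3.** (i) Work on $\mathcal E_1$. Eqs. (5), (6) and (8) give
$$
r_t\le w_t+\frac{\alpha_{\max}}{t^2}+Lr\min\big\{\alpha([D]\setminus\mathbb M_t),\ \rho_t\,\alpha([D])\big\}.
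$$
By the Cauchy–Schwarz inequality and Lemma A.2, applied to all runs,
$$
\sum_{t\le T}w_t\le2\Big(T\beta_T^*\sum_{t\le T}\hat\sigma_t^2\Big)^{1/2}\le\sqrt{C_1T\beta_T^*\gamma_T}.
$$
Since $\sum_tt^{-2}\le2$, Eq. (2) follows.

(ii) Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-2\delta$. The iterations $t<t_1$ cost at most $\kappa t_1$ in total. A wide iteration has $r_t\le(1+1/c)w_t$, so the wide iterations cost at most $C\Phi_T$ by Lemma A.5.

Let $t\ge t_1$ be narrow. Then $r_t\le(1+c)g_t\le\frac{13}{12}g_t$ by Eq. (8). Eqs. (5)–(7) give
$$
g_t\le f^*-u_t+2w_t\le Lr\,\alpha([D]\setminus\mathbb M_t)+\alpha_{\max}/t^2+g_t/6 .
$$
Combining this inequality with Lemma A.7, we obtain
$$
r_t\le2Lr\min\big\{\alpha([D]\setminus\mathbb M_t),\ \alpha(\mathbb B_t)\big\}+C\Phi_t/t .
$$
Finally,
$$
\sum_{t\le T}\Phi_t/t\le2\sqrt{T\beta_T^*\log(2T)}+(\beta_T^*)^p(1+\log T),
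$$
and $1+\log T\le\beta_T^*$. This proves Eq. (3). ∎

The proof departs from that of Eq. (1) in the treatment of the unselected variables. Song et al. bound their effect separately in each iteration. Here the incumbent retains the progress made in each variable. Its gap contracts over every clean interval until only the contribution of the neglected variables remains, and only polylogarithmically many intervals fail to be clean.

### A.2 Detailed Proof of Corollary 4.4

For fixed $D$ we have $\beta_T^*=O(\log T)$, so the first two terms of Eq. (3) are $O(\sqrt T\log T)$. It remains to bound the last term.

Suppose that any $W$ consecutive iterations in $[1,T]$ select every valid variable. For $W(\beta_T^*)^p\le t\le T$ we have $W_t\ge W$, and hence $\alpha(\mathbb B_t)=0$. The last term of Eq. (3) is then at most
$$
2Lr\,\alpha([D])\,W(\beta_T^*)^p. \tag{14}
$$

**(a) Dropout.** Let $W(j)=\lceil(D/d)\log(s\pi_j/\delta)\rceil$. The $W(j)$ iterations starting at $j$ miss some valid variable with probability at most $s(1-d/D)^{W(j)}\le\delta/\pi_j$. By a union bound, with probability at least $1-\delta$, Eq. (14) applies with $W=W(T)$ for all $T$. This gives Eq. (4).

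**(b) MCTS-VS.** We read each batch of $N_s$ evaluations in [15, Algorithm 1] as $N_s$ iterations with the same selected set. The initialization and each pass of the main loop take $2N_vN_s$ iterations. We use the following features of the rule.

- The initialization selects every variable, and so does each pass in which the root is a leaf. A node that cannot be split into two nonempty children remains a leaf.
- Once the root is split, each pass enters the child $X$ that maximizes $v_X+2C_p\sqrt{2\log(n_p)/n_X}$. Here $n_X$ and $n_p$ count the visits to $X$ and to the root. An unvisited child has an infinite index.
- The value $v_X$ is an average of variable scores. The score of a variable is the average observation over the iterations that selected it.
- Each visit to the right child of the root increases a counter. Once the counter exceeds $N_{bad}$, the tree is reset to its root.

The set $\mathbb M_t$ is chosen before $\epsilon^t$ is drawn. So the noise terms of the iterations that select a given variable form an initial segment of an i.i.d. Gaussian sequence. The probability that one of their running averages exceeds $\eta\sqrt{2\log(4D/\delta)}$ in absolute value is at most $2\sum_{j\ge1}(\delta/(4D))^j\le\delta/D$.

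Thus, on $\mathcal E_1$ and outside a further event of probability at most $\delta$, any two node values differ by at most
$$
V=Lr\,\alpha([D])+2\eta\sqrt{2\log(4D/\delta)}.
$$

Let $Y$ and $Z$ be the left and right children of the root, and let $B=N_{bad}+1$. Before a reset, $Z$ is visited at most $B$ times. Suppose $Y$ is chosen when $n_Y\ge4B$. Then $1\le n_Z\le B$, and
$$
V\ge2C_p\sqrt{2\log n_p}\,\big(n_Z^{-1/2}-n_Y^{-1/2}\big)\ge C_p\sqrt{2\log(n_Y)/B}.
$$
So $Y$ is visited at most $4B+\exp(BV^2/(2C_p^2))$ times before a reset. It follows that Eq. (14) applies with
$$
W=2N_vN_s\big\lceil5B+2+\exp\big(BV^2/(2C_p^2)\big)\big\rceil,
$$
which does not depend on $T$.

**(c) Infrequent selection.** Within $(t/2,t]$, a valid variable waits at most $O(t/\log^{p+1}t)$ iterations, whereas $W_t=\Omega(t/\log^pt)$. Hence $\alpha(\mathbb B_t)=0$ for all large $t$, and the last term of Eq. (3) is bounded. ∎
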